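\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nc}{\nabla^c}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Sh}{\widehat{S}}

\begin{document}
\title{Lower bounds and order-optimal sample sets for overdetermined generalized centred simplex gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
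The generalized centred simplex gradient approximates a gradient in $\R^n$ from centred differences along $m\geq n$ directions of length at most $\Delta$. However large $m$ is, the constant in the error bound of Hare, Jarry-Bolduc and Planiden is at least its value for coordinate differences. We determine what the extra directions can achieve. Let $G_k$ be the factor by which a spanning sample set reduces the worst case of the $\Delta^{2k}$ term of the error, relative to coordinate differences with the same amplification of noise. We prove that the best possible $G_k$ is $\min\{\sqrt n,(m/n)^{1/(2k)}\}$, up to factors depending only on $k$, and we construct sample sets that attain this order. In particular, among optimally conditioned sample sets, the factor $\sqrt n$ in the leading error term can be lowered to order $\max\{1,n/\sqrt m\}$ and no further. The gains at different orders compete: $G_1\cdots G_s$ is at most $\sqrt{m/n}$ times a constant depending only on $s$. We also find the exact maximum of $G_1$ when $m$ is unrestricted. Finally, at least order $n^3$ random sign directions are needed to match the worst-case accuracy on cubics of $n^2$ well-chosen directions.
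\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods in derivative-free optimization replace the gradient of the objective by an approximation built from function values \cite{AH,Kelley}. Since evaluations are the main expense, one wants to know how much accuracy additional sample points can buy.

The \emph{generalized centred simplex gradient} (GCSG) of Hare, Jarry-Bolduc and Planiden \cite{HJP} is a natural setting for this question. It fits a gradient by least squares to centred differences along any number $m$ of directions in $\R^n$. If the directions span $\R^n$, its error is at most
\begin{equation}\label{eq:HJP}
\frac{\kappa}{6}L\Delta^2,\qquad\kappa=\sqrt m\,\big\|(\Sh^\top)^\dagger\big\|,
\end{equation}
where $L$ is the Lipschitz constant of the Hessian, $\Delta$ is the radius of the sample set and $\Sh$ is the matrix of directions divided by $\Delta$ \cite[Theorem 3.3]{HJP}. One always has $\kappa\geq\sqrt n$, and the coordinate directions already give $\kappa=\sqrt n$. So \eqref{eq:HJP} never favours an overdetermined set over coordinate differences.

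Extra directions can nevertheless help. Choosing the moments of a design to reduce bias goes back to Box and Draper \cite{BD}, and Brekelmans et al.\ \cite{BDHH} apply experimental designs to gradient estimation. Averaging over the whole sphere has a bias that does not grow with $n$ \cite{BCCS}. The closest work to ours is that of Farzin, Pun, Braun and Shames \cite[Lemma 4]{FPBS}. They show that for a spherical $4$-design, the factor $\sqrt n$ in the leading error term can be replaced by $3n/(n+2)$. Such a design needs order $n^2$ points, by the bound of Delsarte, Goethals and Seidel \cite{DGS}. That bound concerns exact moment identities. There are also lower bounds for approximate designs \cite{CGBBP,Dillon}, but they measure the defect in norms other than the one that governs the GCSG. These results do not say whether fewer directions could give a dimension-free constant, or what is possible between $m=n$ and $m=n^2$.

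Our first goal is to answer both questions. Let $E_1$ be the smallest number that can replace $\kappa$ in \eqref{eq:HJP} for cubic polynomials. It governs the leading error term of every $\mathcal C^3$ function. Among sample sets with at most $m$ directions (repetitions allowed) and $\kappa=\sqrt n$, we prove that
\begin{equation}\label{eq:headline}
\frac1{\sqrt3}\max\Big\{1,\frac n{\sqrt m}\Big\}\ \leq\ \min E_1\ \leq\ 18\max\Big\{1,\frac n{\sqrt m}\Big\}.
\end{equation}
Thus, dividing the leading error by $t$ costs order $t^2$ times as many evaluations, until the process saturates at order $n^2$ directions.

Our second goal is to treat all spanning sample sets and the whole Taylor expansion of the error. We define the \emph{gain} $G_k$ of a sample set by comparing the worst case of its $\Delta^{2k}$ error term with that of coordinate differences having the same sensitivity to noise. The main result, Theorem \ref{thm:main}, gives
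$$G_1G_2\cdots G_s\leq c^s\sqrt{m/n}\qquad\mbox{and}\qquad G_s\leq c\,(m/n)^{1/(2s)},$$
with $c=\sqrt3$ when the directions form a tight frame and $c=5(2s+1)$ in general. For $m\leq n^{s+1}$, both inequalities are attained up to factors depending only on $s$. The first has a notable consequence: a sample set whose gain on the $\Delta^2$ term is of order $\sqrt{m/n}$ gains at most a constant factor on the $\Delta^4$ term.

These are worst-case results, in which the function may depend on the sample set. Except for Proposition \ref{prop:weights}, they concern the least-squares weights that define the GCSG. Extrapolation formulae with several radii and signed weights can cancel the $\Delta^2$ term altogether \cite[Theorem 5]{FPBS} and are not covered.

The paper is organized as follows. Section \ref{sec:prel} defines the error constants and gains. Section \ref{sec:lower} proves the lower bounds on the error, and Section \ref{sec:upper} constructs sample sets that match them. Section \ref{sec:other} considers other weights and random directions. Section \ref{sec:conc} concludes with open questions.

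\section{Preliminaries}\label{sec:prel}

Vectors carry the Euclidean norm, and matrices and derivative tensors carry the induced operator norm. We write $\|\cdot\|_F$ for the Frobenius norm, $A^\dagger$ for the Moore--Penrose pseudoinverse, $\otimes$ for the Kronecker product and $\be_1,\ldots,\be_n$ for the coordinate vectors. For a positive semidefinite matrix $A$, we put $A^{-1/2}=(A^\dagger)^{1/2}$. The symbol $\eps$ denotes a uniform random element of $\{-1,1\}^n$.

A \emph{form} is a homogeneous polynomial $p$, with norm $\|p\|=\max_{\|x\|\leq1}|p(x)|$. By a theorem of Banach \cite{Banach}, a form and its symmetric multilinear map have the same norm. Hence, if $p$ has degree $q$,
\begin{equation}\label{eq:banach}
\|\nabla^jp(x)\|\leq q(q-1)\cdots(q-j+1)\,\|p\|\,\|x\|^{q-j},\qquad1\leq j\leq q.
\end{equation}

\begin{df}[GCSG \cite{HJP}]
For a sample set $\X=\langle x^0,x^0+d^1,\ldots,x^0+d^m\rangle$ in $\R^n$, let $S=[d^1~\cdots~d^m]\neq0$, $\Delta=\max_i\|d^i\|$, $\Sh=S/\Delta$ and $\kappa=\sqrt m\,\|(\Sh^\top)^\dagger\|$. The GCSG of $f$ is
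$$\nc f(\X)=(S^\top)^\dagger\delta^c,\qquad\delta^c_i=\tfrac12\big(f(x^0+d^i)-f(x^0-d^i)\big).$$
\end{df}

Unlike \cite{HJP}, we allow repeated and zero directions. Unless stated otherwise, $\rank S=n$. We call $S$ \emph{isotropic} (a tight frame) if $SS^\top$ is a multiple of $\Id$, and \emph{balanced} if in addition its columns have equal length. Since $\tr(\Sh\Sh^\top)\leq m$, we have $\kappa\geq\sqrt n$, with equality exactly when $S$ is balanced.

\begin{df}[Error constants]
Write $p(S)=[p(d^1)~\cdots~p(d^m)]^\top$. For $k\geq1$, define
$$E_k=\max\big\{\|(\Sh^\top)^\dagger p(\Sh)\|:\ p\mbox{ is a form of degree }2k+1,\ \|p\|\leq1\big\}.$$
\end{df}

The GCSG reproduces the linear term of a Taylor expansion and annihilates the even terms. The term $p$ of degree $2k+1$ contributes the error $(S^\top)^\dagger p(S)$, whose worst-case size is $E_k\|p\|\Delta^{2k}$. Clearly $E_k\leq\kappa$. The next proposition relates $E_1$ to \eqref{eq:HJP}.

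\begin{prop}\label{prop:taylor}
Let $f$ be $\mathcal C^3$ on an open ball about $x^0$ of radius greater than $\Delta$, and let $\Omega=\max_{\|x-x^0\|\leq\Delta}\|\nabla^3f(x)-\nabla^3f(x^0)\|$. Then
$$\|\nc f(\X)-\nabla f(x^0)\|\leq\frac{\Delta^2}6\big(E_1\|\nabla^3f(x^0)\|+\kappa\,\Omega\big).$$
Equality holds for some polynomial $f$ of degree three.
\end{prop}
\begin{proof}
Let $p(d)=\frac16\nabla^3f(x^0)[d,d,d]$. By Taylor's theorem, every entry of $\delta^c-S^\top\nabla f(x^0)-p(S)$ is at most $\Omega\Delta^3/6$ in absolute value. Multiplying by the left inverse $(S^\top)^\dagger$ of $S^\top$ gives the bound. If $p$ attains $E_1$ and $f(x)=p(x-x^0)$, then $\Omega=0$ and $\|\nabla^3f\|=6\|p\|$, which gives equality.
\end{proof}

It is not meaningful to minimize $E_1$ with no regard to conditioning, as the following example shows.

\begin{ex}\label{ex:cluster}
For $S=\Id$, the form $\sum_ax_a^{2k+1}$ shows that $E_k=\kappa=\sqrt n$. Now take $d^1=\be_1$ and $d^a=\be_1\cos\theta+\be_a\sin\theta$ for $2\leq a\leq n$. As $\theta\to0$, the vector $(S^\top)^{-1}p(S)$ tends to
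$$\big[\tfrac13\partial_1p(\be_1)~~\partial_2p(\be_1)~\cdots~\partial_np(\be_1)\big]^\top,$$
uniformly over cubic forms of norm at most one. By \eqref{eq:banach}, $\limsup E_1\leq3$, but $\kappa\to\infty$ when $n\geq2$.
\end{ex}

The ratio $\kappa/\Delta$ is exactly the factor by which the GCSG can amplify the root mean square of a perturbation of $\delta^c$. Coordinate differences with step $h=\Delta\sqrt n/\kappa$ have the same amplification, and their worst-case error on unit forms of degree $2k+1$ is $\sqrt n\,h^{2k}$. Dividing this by $E_k\Delta^{2k}$ gives a comparison at equal noise.

\begin{df}[Gain]
The gain of $S$ at order $k$ is
$$G_k=\frac{\sqrt n}{E_k}\Big(\frac n{\kappa^2}\Big)^k.$$
\end{df}

The gain is unchanged when $S$ is rescaled, and $G_k=\sqrt n/E_k$ for balanced sets. Upper bounds on $G_k$ are therefore lower bounds on the error. Proposition \ref{prop:floor} confirms that $E_k>0$.

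Our main external tool is the noncommutative Khintchine inequality of Lust-Piquard and Pisier \cite{LPP}, in the dual form and with the constant due to Haagerup and Musat.

\begin{thm}[{\cite[Lemma 2.13]{HM}}]\label{thm:HM}
Let $N_1,\ldots,N_n$ be real matrices of a common size with $\|\sum_aN_aN_a^\top\|\leq1$ and $\|\sum_aN_a^\top N_a\|\leq1$. Then there are real matrices $Z(\eps)$, $\eps\in\{-1,1\}^n$, such that $\|Z(\eps)\|\leq\sqrt3$ for all $\eps$ and $\EE[\eps_aZ(\eps)]=N_a$ for all $a$.
\end{thm}

The statement in \cite{HM} uses complex square matrices and Rademacher functions on $[0,1]$. To obtain the version above, pad with zeros, condition on $\eps$, take real parts and remove the padding.

\section{Lower bounds for the GCSG}\label{sec:lower}

Throughout this section, we scale $S$ so that the smallest eigenvalue of $\Sigma=\frac1mSS^\top$ is $1$. Then $\kappa=\Delta$, and
\begin{equation}\label{eq:Ck}
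C_k(S):=\max_{\|p\|\leq1}\Big\|\frac1m\sum_{i=1}^mp(d^i)\,\Sigma^{-1}d^i\Big\|=E_k\Delta^{2k}=\frac{n^{k+1/2}}{G_k},
\end{equation}
where $p$ ranges over forms of degree $2k+1$.

\subsection{Isotropic sample sets}

In this subsection $\Sigma=\Id$. Write $d^i=\sqrt{t_i}\,u^i$ with $t_i\geq0$ and $\|u^i\|=1$. For $r\geq1$ and $j\geq0$, with the convention $0^0=1$, define the moment matrices
$$M_{r,j}=\frac1m\sum_{i=1}^mt_i^j\,(u^i)^{\otimes r}\big((u^i)^{\otimes r}\big)^\top.$$
Then $M_{1,1}=\Id$, $\tr M_{r,0}=1$ and $\rank M_{r,j}\leq m$. For a positive semidefinite matrix $M$ and $v\geq0$, put
$$\Phi_v(M)=\Big(\sum_\lambda\lambda^{v/(v+1)}\Big)^{v+1},$$
where the sum is over the positive eigenvalues of $M$, with multiplicity. This is a relaxed notion of rank: $\Phi_0(M)=\rank M$ and $\Phi_v(\Id_n)=n^{v+1}$.

The idea of the proof is that a small error constant forces the relaxed rank to grow from level $r$ to level $r+1$, while the rank can never exceed $m$. The first lemma constructs the hard polynomials. It uses an inequality known in quantum information as the reduction criterion \cite{HH}.

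\begin{lem}\label{lem:hard}
Let $1\leq r\leq k$, $\rho=M_{r+1,k+1}$ and $\sigma=M_{r,k+1}$. Then
$$\tr\big[(\Id_n\otimes\sigma^{-1/2})\rho^{3/2}\big]\leq\sqrt{3n}\,C_k.$$
\end{lem}
\begin{proof}
Let $J_a=\be_a^\top\otimes\Id_{n^r}$, so that $J_ax^{\otimes(r+1)}=x_ax^{\otimes r}$. We have
$$\sum_aJ_a\rho J_a^\top=\sigma,\qquad\sum_aJ_a^\top AJ_a=\Id_n\otimes A\quad\mbox{for all }A,\qquad\rho\preceq\Id_n\otimes\sigma.$$
The last relation holds term by term, because $u^i(u^i)^\top\preceq\Id_n$. Define $N_a=\sigma^{-1/2}J_a\rho^{1/2}$. Then $\sum_aN_aN_a^\top=\sigma^{-1/2}\sigma\sigma^{-1/2}\preceq\Id$, and
$$\Big\|\sum_aN_a^\top N_a\Big\|=\big\|\rho^{1/2}(\Id_n\otimes\sigma^\dagger)\rho^{1/2}\big\|=\big\|(\Id_n\otimes\sigma^{-1/2})\rho(\Id_n\otimes\sigma^{-1/2})\big\|\leq1.$$
Take $Z(\eps)$ from Theorem \ref{thm:HM} and set
$$p_\eps(x)=\|x\|^{2(k-r)}\,(x^{\otimes r})^\top Z(\eps)\,x^{\otimes(r+1)}.$$
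This is a form of degree $2k+1$ with $\|p_\eps\|\leq\sqrt3$. Since $\|\eps\|=\sqrt n$, \eqref{eq:Ck} gives
\begin{align*}
\sqrt{3n}\,C_k&\geq\EE\Big[\frac1m\sum_ip_\eps(d^i)\,\eps^\top d^i\Big]
=\frac1m\sum_it_i^{k+1}\sum_a\big(J_a(u^i)^{\otimes(r+1)}\big)^\top N_a(u^i)^{\otimes(r+1)}\\
&=\tr\Big[\sum_aJ_a^\top N_a\,\rho\Big]=\tr\big[(\Id_n\otimes\sigma^{-1/2})\rho^{3/2}\big].\qedhere
\end{align*}
\end{proof}

Next we turn this trace inequality into one between spectra. The weights in the proof are those of Nussbaum and Szko\l a \cite{NS}.

\begin{lem}\label{lem:step}
Let $1\leq r\leq k$ and $v\geq0$. Then
$$\Phi_{v+2}(M_{r,k+1})\leq3n\,C_k^2\,\Phi_v(M_{r+1,k+1}).$$
\end{lem}
\begin{proof}
With $\rho,\sigma$ as above, take spectral decompositions $\rho=\sum_b\lambda_b\phi_b\phi_b^\top$ and $\sigma=\sum_c\mu_c\psi_c\psi_c^\top$, listing only positive eigenvalues. Define
$$\pi_{bc}=\lambda_b\,\phi_b^\top(\Id_n\otimes\psi_c\psi_c^\top)\phi_b\geq0.$$
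Then $\sum_b\pi_{bc}=\psi_c^\top\sigma\psi_c=\mu_c$ and $\sum_c\pi_{bc}\leq\lambda_b$. The trace in Lemma \ref{lem:hard} equals $\sum_{b,c}\pi_{bc}(\lambda_b/\mu_c)^{1/2}$. Let $\theta=1/(v+3)$, so that $2\theta+(v+1)\theta=1$. By H\"older's inequality,
\begin{align*}
\sum_c\mu_c^{1-\theta}&=\sum_{b,c}\pi_{bc}\Big[(\lambda_b/\mu_c)^{1/2}\Big]^{2\theta}\Big[\lambda_b^{-1/(v+1)}\Big]^{(v+1)\theta}
\leq\big(\sqrt{3n}\,C_k\big)^{2\theta}\Big(\sum_b\lambda_b^{v/(v+1)}\Big)^{(v+1)\theta}.
\end{align*}
Raise both sides to the power $v+3$.
\end{proof}

The third lemma accounts for directions of unequal length.

\begin{lem}\label{lem:length}
Let $1\leq j\leq j'$ and $\alpha>0$. Then $\Phi_{\alpha/j}(M_{r,j})\leq\Phi_{\alpha/j'}(M_{r,j'})$.
\end{lem}
\begin{proof}
We may assume $j<j'$. Put $\theta=j/j'$, $\tau=\alpha/(\alpha+j)$ and $\tau'=\alpha/(\alpha+j')$, and note that $\theta\tau/\tau'+(1-\theta)\tau=1$. In an orthonormal eigenbasis of $M_{r,j'}$, denote the diagonal entries of $M_{r,j}$, $M_{r,j'}$ and $M_{r,0}$ by $x_c$, $y_c$ and $z_c$. H\"older's inequality in the sum over $i$ gives $x_c\leq y_c^\theta z_c^{1-\theta}$, and $\sum_cz_c=1$. By concavity of $x\mapsto x^\tau$ and H\"older's inequality again,
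$$\tr M_{r,j}^\tau\leq\sum_cx_c^\tau\leq\sum_cy_c^{\theta\tau}z_c^{(1-\theta)\tau}\leq\Big(\sum_cy_c^{\tau'}\Big)^{\theta\tau/\tau'}.$$
Raise both sides to the power $(\alpha+j)/j$. The exponent on the right becomes $(\alpha+j')/j'$.
\end{proof}

We can now chain these inequalities together, much as conditional entropies are telescoped in proofs of de Finetti theorems \cite{BH}.

\begin{prop}\label{prop:iso}
Let $S$ be isotropic, and let $k_1\leq\cdots\leq k_s$ be integers with $k_r\geq r$ for all $r$. Then $G_{k_1}\cdots G_{k_s}\leq3^{s/2}\sqrt{m/n}$.
\end{prop}
\begin{proof}
Let $j_0=1$ and $j_r=k_r+1$. Let $\alpha_r=2(j_r+\cdots+j_s)$ for $1\leq r\leq s$, and $\alpha_{s+1}=0$. Define $F_r=\Phi_{\alpha_r/j_{r-1}}(M_{r,j_{r-1}})$ for $1\leq r\leq s+1$. Since $\alpha_r/j_r=\alpha_{r+1}/j_r+2$, Lemmas \ref{lem:length} and \ref{lem:step} give
$$F_r\leq\Phi_{\alpha_r/j_r}(M_{r,j_r})\leq3n\,C_{k_r}^2F_{r+1},\qquad1\leq r\leq s.$$
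Also $F_1=n^{\alpha_1+1}$ and $F_{s+1}=\rank M_{s+1,j_s}\leq m$. Therefore
$$n\prod_{r=1}^sn^{2k_r+2}\leq m\prod_{r=1}^s3n\,C_{k_r}^2,$$
which is the claim by \eqref{eq:Ck}.
\end{proof}

\subsection{Arbitrary sample sets}

A general sample set can be reduced to an isotropic one by keeping a suitable band of the spectrum of $\Sigma$. This gives our main result.

\begin{thm}\label{thm:main}
Let $S\in\R^{n\times m}$ have rank $n$, and let $k_1\leq\cdots\leq k_s$ be integers with $k_r\geq r$ for all $r$. Then
$$G_{k_1}\cdots G_{k_s}\leq c^s\sqrt{\frac mn},$$
where $c=\sqrt3$ if $S$ is isotropic and $c=5(2k_s+1)$ in general. In particular, the choice $k_1=\cdots=k_s=s$ gives $G_s\leq c\,(m/n)^{1/(2s)}$.
\end{thm}
\begin{proof}
Only the general case remains. Let $\chi=2k_s+1$. Every eigenvalue of $\Sigma$ lies in one of the intervals $[\chi^{2j},\chi^{2j+2})$, $j\geq0$. Since $\sum_{j\geq0}(1-1/\chi)\chi^{-j}=1$, for some $j$ this interval contains $\ell\geq n(1-1/\chi)\chi^{-j}$ eigenvalues. With $\lambda=\chi^{2j}$, we obtain
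\begin{equation}\label{eq:band}
\Big(\frac{\lambda\ell^2}{n^2}\Big)^{k_r}\geq\Big(1-\frac1\chi\Big)^{2k_s}\geq\frac1e\qquad\mbox{for all }r.
\end{equation}
Let $\lambda_1,\ldots,\lambda_\ell$ be these eigenvalues, with orthonormal eigenvectors $v^1,\ldots,v^\ell$. Let $A$ be the matrix with rows $\lambda_a^{-1/2}(v^a)^\top$, and put $Y=AS=[y^1~\cdots~y^m]$. Then
$$\tfrac1mYY^\top=\Id_\ell,\qquad\|A\|\leq\lambda^{-1/2},\qquad\|A\Sigma\|\leq\chi\lambda^{1/2}.$$
If $p$ is a form of degree $2k+1$ on $\R^\ell$, then $\|p\circ A\|\leq\lambda^{-k-1/2}\|p\|$ and
$$\frac1m\sum_ip(y^i)y^i=A\Sigma\cdot\frac1m\sum_i(p\circ A)(d^i)\,\Sigma^{-1}d^i.$$
Hence $C_k(Y)\leq\chi\lambda^{-k}C_k(S)$. Proposition \ref{prop:iso}, applied to $Y$ in dimension $\ell$, now yields
$$\prod_{r=1}^s\frac1{G_{k_r}}=\prod_{r=1}^s\frac{C_{k_r}(S)}{n^{k_r+1/2}}\geq(\sqrt3\chi)^{-s}\sqrt{\frac nm}\,\Big(\frac\ell n\Big)^{(s+1)/2}\prod_{r=1}^s\Big(\frac{\lambda\ell}n\Big)^{k_r}.$$
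Because $\ell\leq n$ and $(s+1)/2\leq\sum_rk_r$, \eqref{eq:band} shows that the right-hand side is at least $(\sqrt3\,e\chi)^{-s}\sqrt{n/m}$. Finally, $\sqrt3\,e<5$.
\end{proof}

The theorem also covers the underdetermined and undetermined cases of \cite{HJP}, with $n$ replaced by $\rank S$ in the statement and in the definition of $G_k$. Indeed, a form on $\Span S$ extends to $\R^n$ with the same norm by orthogonal projection, so $E_k$ and $\kappa$ may be computed within $\Span S$.

Taking $(k_1,k_2)=(1,k)$ shows how the orders compete.

\begin{cor}\label{cor:compete}
Let $S$ be isotropic with $G_1\geq\eta\sqrt{m/n}$ for some $\eta>0$. Then $G_k\leq3/\eta$ for every $k\geq2$.
\end{cor}

\subsection{Bounds independent of the number of directions}

The gains cannot grow indefinitely with $m$. For $k=1$ we find the exact limit. Define
$$\gamma_n=\begin{cases}\sqrt{(n+2)/3},&n\leq10,\\3(n-2)/(n+2),&n\geq10.\end{cases}$$
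Recall that a spherical $4$-design is a finite set of unit vectors on which every polynomial of degree at most four has the same average as on the sphere. Such sets exist in every dimension \cite{SZ}.

\begin{prop}\label{prop:floor}
Let $\rank S=n$. Then $G_k\leq\sqrt n$ for all $k$. If $n\geq2$, then $G_1\leq\sqrt n/\gamma_n$, with equality when the columns of $\Sh$ and their negatives form a spherical $4$-design.
\end{prop}
\begin{proof}
Let $y^i=\Sigma^{-1/2}d^i$ and $w^i=\Sigma^{-1}d^i$, so that $\frac1m\sum_i\|y^i\|^2=n$. The forms $p_a(x)=x_a\|\Sigma^{-1/2}x\|^{2k}$ have norm at most one. By \eqref{eq:Ck} and Jensen's inequality,
$$nC_k\geq\sum_a\frac1m\sum_ip_a(d^i)w^i_a=\frac1m\sum_i\|y^i\|^{2k+2}\geq n^{k+1}.$$
This proves the first claim.

Now let $\tau=\sqrt{3/(n+2)}$ and $\zeta=\min\{1,1/(2\tau)\}$, so that $\gamma_n=3\zeta-4\zeta^3\tau^2$. For a unit vector $u$, the form $3\zeta(u^\top x)\|x\|^2-4\zeta^3(u^\top x)^3$ has norm at most one, because $|3t-4t^3|\leq1$ on $[-1,1]$. Its symmetric trilinear map satisfies
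$$T_u(x,y,y)=\zeta\big[(u^\top x)\|y\|^2+2(u^\top y)(x^\top y)\big]-4\zeta^3(u^\top x)(u^\top y)^2.$$
By Banach's theorem, $p_u(x)=T_u(x,\Sigma^{-1/2}x,\Sigma^{-1/2}x)$ has norm at most one. Let $u$ be uniform on the sphere. Dropping the index $i$, the second and fourth moments of $u$ give
$$\EE\big[(u^\top w)p_u(d)\big]=\Big(\frac\zeta n-\frac{4\zeta^3}{n(n+2)}\Big)\big[(w^\top d)\|y\|^2+2(w^\top y)(d^\top y)\big]\geq\frac{\gamma_n}n\|y\|^4.$$
Here we used $w^\top d=\|y\|^2$ and the Cauchy--Schwarz inequality $(y^\top\Sigma^{-1/2}y)(y^\top\Sigma^{1/2}y)\geq\|y\|^4$. Averaging over $i$ gives $C_1\geq\gamma_nn$, that is, $G_1\leq\sqrt n/\gamma_n$.

In the case of a design, $S$ is balanced and $E_1$ is the maximum of $n\,\EE[(u^\top x)p(x)]$ over unit vectors $u$ and cubic forms with $\|p\|\leq1$, where $x$ is uniform on the sphere. Averaging $p$ over the orthogonal maps that fix $u$, we may assume $p(x)=a(u^\top x)\|x\|^2+b(u^\top x)^3$. Then $h(t)=at+bt^3$ is bounded by one on $[-1,1]$, and the quantity being maximized is $a+b\tau^2=h(\tau)/\tau\leq1/\tau$. If $n\geq10$, then $\tau\leq1/2$ and
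$$a+b\tau^2=\tfrac83(1-\tau^2)h(\tfrac12)-\tfrac13(1-4\tau^2)h(1)\leq3-4\tau^2.$$
In both cases $E_1\leq\gamma_n$.
\end{proof}

This replaces the constant $3n/(n+2)$ of \cite[Lemma 4]{FPBS} by the exact value $\gamma_n$, and shows that no sample set has a larger gain $G_1$ than a $4$-design.

\section{Sample sets attaining the bounds}\label{sec:upper}

In this section, we divide the coordinates into blocks and place a two-level design on each block. The signs come from the standard construction of limited independence by BCH codes \cite{ABI}. Neighbouring blocks may share a coordinate, in the spirit of spectral tetris \cite{CFMWZ}, which makes the set balanced in every dimension. For $m\geq n$, define
$$\Gamma_k=\min\big\{\sqrt n,\ (m/n)^{1/(2k)}\big\}.$$

\begin{lem}\label{lem:bch}
Let $Q$ be a power of two and let $\operatorname{Tr}:\F_Q\to\F_2$ be the field trace. For $c\in\F_Q^{k+1}$ and $z\in\F_Q$, put
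$$\xi_c(z)=(-1)^{\operatorname{Tr}(c_0z+c_1z^3+\cdots+c_kz^{2k+1})}.$$
If $A\subseteq\F_Q$ and $2\leq|A|\leq2k+2$, then $\sum_c\prod_{z\in A}\xi_c(z)=0$.
\end{lem}
\begin{proof}
By orthogonality of characters, the sum vanishes unless $\sum_{z\in A}z^j=0$ for all odd $j\leq2k+1$. In that case, repeated squaring gives the same identity for all $1\leq j\leq2k+2$. This contradicts the invertibility of the Vandermonde matrix of the nonempty set $A\setminus\{0\}$.
\end{proof}

\begin{thm}\label{thm:construct}
For all $m\geq n$ and $k\geq1$, there is a balanced matrix $S$ with at most $m$ columns, not necessarily distinct, such that
$$G_j\geq\frac{\Gamma_k}{\sqrt8\,(j+1)(2j+1)}\qquad\mbox{for }1\leq j\leq k.$$
\end{thm}
\begin{proof}
Let $K=\Gamma_k^2$. If $K<4$, take $S=\Id$, for which $G_j=1$. Otherwise, let $Q$ be the power of two with $K/4<Q\leq K/2$, and let $\nu=\lceil n/(Q-1)\rceil$. Since $2\leq Q\leq n$,
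\begin{equation}\label{eq:count}
\nu\leq\frac{n+Q-2}{Q-1}\leq\frac{2n}Q\leq\frac{8n}K,\qquad\nu Q^{k+1}\leq2nQ^k\leq m.
\end{equation}
Cut $[0,n]$ into $\nu$ intervals of equal length, and let $\omega_{ba}$ be the length of the intersection of the $b$th interval with $[a-1,a]$. Then $\sum_b\omega_{ba}=1$ and $\sum_a\omega_{ba}=n/\nu\leq Q-1$. For each $b$, at most $Q$ indices $a$ have $\omega_{ba}>0$. Give these indices distinct labels $z_{ba}\in\F_Q$, and label the others arbitrarily. The columns of $S$ are the unit vectors $d^{b,c}$ with entries
$$d^{b,c}_a=\eta_{ba}\,\xi_c(z_{ba}),\qquad\eta_{ba}=\sqrt{\nu\omega_{ba}/n},\qquad1\leq b\leq\nu,\quad c\in\F_Q^{k+1}.$$
By \eqref{eq:count}, there are at most $m$ of them.

Let $X^b$ be the random vector with entries $\eta_{ba}\eps_a$. In a monomial of even degree, the signs reduce to a product over a set of even size. By Lemma \ref{lem:bch}, the average over $c$ of any form of even degree at most $2k+2$ at $d^{b,c}$ therefore equals its expectation at $X^b$. In particular, the average of $dd^\top$ over all columns is $\Id/n$, so $S$ is balanced. Moreover, for a form $p$ of degree $q=2j+1\leq2k+1$ with $\|p\|\leq1$,
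\begin{equation}\label{eq:blocks}
(S^\top)^\dagger p(S)=\frac n\nu\sum_{b=1}^\nu\EE\big[p(X^b)X^b\big].
\end{equation}

Fix $b$ and $a$, write $\eta=\eta_{ba}$, and condition on all entries of $X^b$ except the $a$th. Let $\varphi(t)$ be the value of $p$ when that entry equals $t$. For $|t|\leq\eta$, the argument of $p$ lies in the unit ball, so $|\varphi''(t)|\leq q(q-1)$ by \eqref{eq:banach}. Integration by parts gives
$$\frac\eta2\big(\varphi(\eta)-\varphi(-\eta)\big)=\eta^2\,\frac{\varphi'(\eta)+\varphi'(-\eta)}2-\frac\eta2\int_{-\eta}^\eta t\varphi''(t)\,dt.$$
The last term is at most $\eta^3q(q-1)/2$ in absolute value. Put $g^b=\EE\nabla p(X^b)$, so that $\|g^b\|\leq q$. Since $\frac n\nu\eta_{ba}^2=\omega_{ba}$ and $\eta_{ba}\leq\sqrt{\nu/n}$, the $a$th entry of \eqref{eq:blocks} equals
$$\sum_b\omega_{ba}g^b_a+R_a,\qquad|R_a|\leq\frac{q(q-1)}2\sqrt{\frac\nu n}.$$
By convexity, $\sum_a(\sum_b\omega_{ba}g^b_a)^2\leq\sum_b\|g^b\|^2\leq\nu q^2$. Hence
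$$E_j\leq\Big(q+\frac{q(q-1)}2\Big)\sqrt\nu\leq(j+1)(2j+1)\sqrt{\frac{8n}K},$$
and $G_j=\sqrt n/E_j$ gives the result.
\end{proof}

If distinct points are required, an arbitrarily small perturbation separates any repeated columns. It changes $\kappa$ and $G_1,\ldots,G_k$ arbitrarily little, since these are continuous on matrices of rank $n$.

Theorems \ref{thm:main} and \ref{thm:construct} and Proposition \ref{prop:floor} together determine the best gain.

\begin{cor}\label{cor:sharp}
Let $m\geq n$ and $k\geq1$. Over all $S$ of rank $n$ with at most $m$ columns,
$$\frac{\Gamma_k}{3(k+1)(2k+1)}\leq\sup_SG_k\leq5(2k+1)\,\Gamma_k.$$
Over balanced $S$, the same holds with $\sqrt3\,\Gamma_k$ on the right.
\end{cor}

The case $k=1$ is \eqref{eq:headline}. If $m\leq n^{k+1}$, then $\Gamma_k^k=\sqrt{m/n}$, so the sets of Theorem \ref{thm:construct} also attain the bound on $G_1\cdots G_k$ up to a factor depending only on $k$. By Proposition \ref{prop:taylor}, the sets with $k=1$, scaled to radius $\Delta$, satisfy
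\begin{equation}\label{eq:improved}
\|\nc f(\X)-\nabla f(x^0)\|\leq3\max\Big\{1,\frac n{\sqrt m}\Big\}\|\nabla^3f(x^0)\|\,\Delta^2+\frac{\sqrt n}6\,\Omega\,\Delta^2.
\end{equation}

The last term of \eqref{eq:improved} is $o(\Delta^2)$ for each fixed $f$. It cannot be removed by putting $L$ in place of $\|\nabla^3f(x^0)\|$. To see this, let $S$ be any balanced set and let $k=\lceil\ln(em/n)\rceil$. Theorem \ref{thm:main} gives $E_k\geq\sqrt{n/(3e)}\geq\sqrt n/3$. By \eqref{eq:banach}, a form attaining $E_k$ has $L\leq8k^3\Delta^{2k-2}$ on a ball of radius slightly greater than $\Delta$. Its error is therefore at least $1/(4k^3)$ times the bound \eqref{eq:HJP}.

The same constants govern the calculus gradients of \cite[Section 5]{HJP} for products, powers, quotients, exponentials and logarithms. Each has error $\sum_ia_i(\nc f_i(\X)-\nabla f_i(x^0))$, where the $a_i$ depend only on the values $f_i(x^0)$. Fix those values. The worst error over cubics with $\|\nabla^3f_i\|\leq L_i$ is then exactly $\frac16E_1\Delta^2\sum_i|a_i|L_i$, because the cubic parts can all be taken to be signed multiples of one extremal form.

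The next example gives an exact value for modest oversampling.

\begin{ex}\label{ex:hex}
Let $n$ be even. In each of $n/2$ orthogonal planes, take unit vectors at angles $0$, $\pi/3$ and $2\pi/3$, so that $m=3n/2$. A regular hexagon is a spherical $4$-design, so the worst error in each plane is $\gamma_2=2/\sqrt3$. These errors occur simultaneously, since the sum of the extremal cubic forms of the planes has norm at most one. Hence $E_1=\sqrt{2n/3}=n/\sqrt m$, whereas $\kappa=\sqrt n$.
\end{ex}

\section{Other weights and random directions}\label{sec:other}

This section examines two ways in which one might try to improve or simplify the construction. The first is to replace the pseudoinverse by another left inverse. On a balanced set, this cannot beat the order $n/\sqrt m$ unless the amplification of noise grows.

\begin{prop}\label{prop:weights}
Let $S$ be balanced with $\Delta=1$. Let $W=[w^1~\cdots~w^m]$ satisfy $WS^\top=\Id$ and $\|W\|\leq\beta\|(S^\top)^\dagger\|$, where $\beta\geq1$. Then there is a cubic form $p$ with $\|p\|\leq1$ and
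$$\|Wp(S)\|\geq\frac n{7\beta\sqrt m}.$$
\end{prop}
\begin{proof}
Let $P$ be the orthogonal projector onto the span of the vectors $d^i\otimes d^i$. With $J_a=\be_a^\top\otimes\Id_n$, put $H=\sum_aJ_aPJ_a^\top$, so that $\tr H=\tr P\leq m$. Let $K=4\beta^2m/n\geq1$, and let $R$ be the spectral projector of $H$ for the eigenvalues greater than $K$. Then $\rank R\leq m/K$. The matrices $N_a=K^{-1/2}(\Id-R)J_aP$ satisfy
$$\sum_aN_aN_a^\top=\frac{(\Id-R)H(\Id-R)}K\preceq\Id,\qquad\sum_aN_a^\top N_a\preceq\frac PK\preceq\Id.$$
Take $Z(\eps)$ from Theorem \ref{thm:HM} and let $p_\eps(x)=x^\top Z(\eps)(x\otimes x)$. Since $\sum_i(w^i)^\top d^i=n$ and $\|d^i\|=1$,
$$\EE\big[\eps^\top Wp_\eps(S)\big]=\frac1{\sqrt K}\sum_i(w^i)^\top d^i\,\big(1-\|Rd^i\|^2\big)\geq\frac{n-\|W\|_F\|RS\|_F}{\sqrt K}.$$
Because $SS^\top=\frac mn\Id$, we have $\|W\|_F\leq\beta n/\sqrt m$ and $\|RS\|_F^2=\frac mn\rank R\leq m/(4\beta^2)$. So the expectation is at least $n/(2\sqrt K)$. For some $\eps$, the form $p=p_\eps/\sqrt3$ therefore satisfies $\|Wp(S)\|\geq n/(2\sqrt{3nK})=n/(4\sqrt3\,\beta\sqrt m)$.
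\end{proof}

The second possibility is to use independent random signs instead of a design. This loses a great deal in the worst case.

\begin{prop}\label{prop:random}
Let $m\geq n\geq32$, and let $d^1,\ldots,d^m$ be independent and uniform on $\{-n^{-1/2},n^{-1/2}\}^n$. With probability at least $1-1/n$,
$$E_1\geq\frac1{400}\min\Big\{\sqrt n,\frac{n^{3/2}}{\sqrt m}\Big\}.$$
\end{prop}
\begin{proof}
Negating a column does not change $E_1$. So we may write $d^i=n^{-1/2}\be_1+b^i$, where the $b^i$ have first entry zero and their other entries are independent uniform signs divided by $\sqrt n$. Define
$$p(x)=\sum_j\big((b^j)^\top x\big)^3,\qquad\Theta_q=\sum_{i,j}\big((b^i)^\top b^j\big)^q.$$
The identity $S=SS^\top(S^\top)^\dagger$ holds for any rank, and gives
\begin{equation}\label{eq:rand}
E_1\|p\|\geq\frac{\be_1^\top Sp(S)}{\|SS^\top\be_1\|}=\frac{\Theta_3/\sqrt n}{\sqrt{m^2/n^2+\Theta_1/n}}.
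\end{equation}
For $\|x\|\leq1$, the variable $t=(b^j)^\top x$ is symmetric and bounded by one. Its even moments are at most those of $g/\sqrt n$, where $g$ is standard normal. For odd $q$, the terms of $\Theta_q$ with $i<j$ are centred and uncorrelated. Thus $\Theta_3$ has mean $m(1-1/n)^3\geq3m/4$ and variance at most $30m^2/n^3$, while $\Theta_1$ has mean at most $m$ and variance at most $2m^2/n$. By Chebyshev's inequality, $\Theta_3\geq m/2$ and $\Theta_1\leq3m$ except with probability at most $480/n^3+1/(2n)$. When both hold, \eqref{eq:rand} and $m\geq n$ give $E_1\|p\|\geq\sqrt n/4$.

We bound $\|p\|$ by a standard net argument; see \cite{ACS} for general estimates of this kind. For $0\leq\lambda\leq n/4$,
$$\EE e^{\lambda t^3}\leq1+\frac{\lambda^2}2\EE\big[t^6e^{\lambda t^2}\big]\leq1+\frac{\lambda^2}{2n^3}\EE\big[g^6e^{g^2/4}\big]\leq1+\frac{85\lambda^2}{n^3}.$$
Let $\mu=\max\{1,\sqrt m/n\}$ and $\lambda=n/(10\mu)$. By Markov's inequality, for a fixed unit vector $x$ the event $p(x)>50\mu$ has probability at most $e^{-5n+0.85n}$. The sphere has a $\frac16$-net with at most $13^n$ points. By \eqref{eq:banach} and oddness, $\|p\|$ is at most twice the maximum of $p$ on this net. Hence $\|p\|\leq100\mu$ except with probability at most $e^{-n}$. The three failure probabilities sum to at most $1/n$ for $n\geq32$, and otherwise $E_1\geq\sqrt n/(400\mu)$.
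\end{proof}

With $m=n^2$, Theorem \ref{thm:construct} gives $E_1\leq18$, while random signs with high probability gain at most a constant factor over coordinate differences. They need at least order $n^3$ directions to make $E_1$ bounded.

\section{Conclusion}\label{sec:conc}

At equal amplification of noise, $m$ directions can reduce the worst case of the $\Delta^{2k}$ error term of the GCSG by a factor of order $\min\{\sqrt n,(m/n)^{1/(2k)}\}$ and no more, with constants depending only on $k$. Explicit block designs attain this order. A dimension-free leading constant for a balanced set requires order $n^2$ directions, even when no exact moment identity is imposed. The gains at different orders draw on one budget, since their product is at most of order $\sqrt{m/n}$.

Two questions remain open. First, the coordinate directions and Example \ref{ex:hex} both have $E_1=n/\sqrt m$, and we do not know whether the factor $1/\sqrt3$ in \eqref{eq:headline} can be replaced by one. Second, our construction divides the budget equally among the first $k$ orders. It would be useful to know which unequal sequences of gains allowed by Theorem \ref{thm:main} can be realized.

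\end{document}
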